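# Monotone Subadditive Secretary Problems Are as Easy as Offline, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the subadditive secretary problem, $n$ applicants arrive in random order, each is hired or rejected on the spot, and the hired team is valued by a subadditive function. Bateni, Hajiaghayi, and Zadimoghaddam proved a lower bound of roughly $\sqrt n$ on the competitive ratio with polynomially many value queries, and their bound holds even offline. Polylogarithmic ratios are known with unlimited computation. This leaves open whether an *efficient* algorithm can do well online whenever one can do well offline.

We prove that it can, for every monotone subadditive objective and every downward-closed constraint. Given an offline $\alpha$-approximation algorithm that works on every subset of the applicants, we obtain an $O(\alpha\log^2 n\log(r+1))$-competitive algorithm, where $r$ is the largest size of a feasible set. The reduction calls the offline algorithm once, makes $O(n\log^4 n)$ further value and feasibility queries, and otherwise runs in polynomial time. Consequently, for monotone subadditive objectives, polynomially many demand and value queries give ratio $O(\log^3 n)$ under a cardinality constraint and $O(l\log^3 n)$ under $l$ knapsack constraints. The same reduction gives prophet inequalities from one sample per distribution, for any arrival order that is fixed and known in advance.

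## 1 Introduction

A buyer in an online market faces two difficulties. She must answer each offer before she sees the next, and even with all the offers in hand, finding a good combination of them may be computationally hard. Optimal stopping theory addresses the first difficulty and approximation algorithms address the second. We ask whether the two can be handled separately.

The basic model is the *secretary problem*, in which one of $n$ randomly ordered applicants is to be hired and the best one can be found with probability $1/e$ [8]. In its combinatorial version, the applicants form a set $U$. There is a nonempty downward-closed family $\mathcal F\subseteq 2^U$ of *feasible* teams and an objective $f:2^U\to\mathbb R_{\ge0}$. The algorithm knows $n$, and it may query the value and feasibility of any set of applicants who have arrived. It is *$c$-competitive* if it hires a feasible set $T$ with $\mathbf E[f(T)]\ge \mathrm{OPT}/c$, where $\mathrm{OPT}:=\max_{X\in\mathcal F}f(X)$. The function $f$ is *monotone* if $f(X)\le f(Y)$ for $X\subseteq Y$, and *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. We write $r$ for the largest size of a feasible set.

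Bateni, Hajiaghayi, and Zadimoghaddam [5], and independently Gupta et al. [10], gave constant-competitive algorithms for submodular objectives under a cardinality constraint. The optimal ratio in the monotone submodular case is now known [1]. Bateni et al. also asked how far beyond submodularity one can go. For subadditive objectives they proved an $\tilde\Omega(\sqrt n)$ lower bound with polynomially many value queries, and they gave an $O(\sqrt n)$-competitive algorithm for the monotone case. Their lower bound hides a good set from the value oracle and makes no use of the arrival process. It therefore says nothing about the many settings in which a good set *can* be found offline.

The closest work to ours is that of Rubinstein [14] and of Rubinstein and Singla [15, 16]. Rubinstein obtained ratio $O(\log n\log r)$ for additive objectives under any downward-closed constraint, by repeatedly optimizing exactly over the feasible sets that contain the current hires. Rubinstein and Singla obtained $O(\log n\log^2 r)$ for monotone subadditive objectives [15], and later $O(\log n)$ for XOS objectives, which are maxima of additive functions [16]. Together with Dobzinski's XOS approximation [7], the latter gives $O(\log^2 n)$ for monotone subadditive objectives. Zhang [18] proved that $\Omega(\log n)$ is necessary under downward-closed constraints, even for additive objectives.

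These subadditive algorithms are not efficient. The one in [15] reduces to an additive problem over the sets *all of whose subsets* have large value per element. Merely testing membership in that family can take exponentially many queries (Proposition 12). The one in [16] optimizes over the clauses of an XOS representation subject to side constraints. An offline approximation algorithm supplies neither ability.

**Background on subadditive maximization.** The standard strengthening of a value query is a *demand query*. Given prices $p$ on a set $W$ of elements, it returns a set $X\subseteq W$ maximizing $f(X)-\sum_{u\in X}p(u)$. Online, $W$ must consist of elements that have arrived. Badanidiyuru, Dobzinski, and Oren [4] showed that polynomially many such queries give constant offline approximations under a cardinality or knapsack constraint. To our knowledge, no online algorithm with polynomially many demand queries and a polylogarithmic ratio was known, even for a cardinality constraint.

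Reductions from online to offline optimization are known for more structured problems. Kesselheim and Tönnis [12] give them for monotone submodular objectives under cardinality, matching, and packing constraints. Chawla and Dang [6] lift offline algorithms for allocating items among arriving subadditive buyers. In their problem the objective is a sum over the arrivals, whereas in ours a single subadditive function couples all the arrivals.

**Our results and techniques.** An *$\alpha$-approximate solver* is a possibly randomized algorithm that, given any $A\subseteq U$, returns a feasible subset of $A$ whose expected value is at least $1/\alpha$ times that of the best feasible subset of $A$. Our main result is the following.

**Theorem 1.** *Let $f$ be nonnegative, monotone, and subadditive, and let $\mathcal F$ be downward closed. Given an $\alpha$-approximate solver, there is an $O(\alpha\log^2 n\log(r+1))$-competitive secretary algorithm. It calls the solver at most once, on applicants who have already arrived. Apart from this call, it runs in polynomial time and makes $O(n\log^4 n)$ value and feasibility queries.*

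Conversely, a secretary algorithm becomes an offline algorithm once we shuffle its input. So for every class of such instances that is closed under deleting elements, the best polynomial-time online and offline ratios differ by a factor $O(\log^3 n)$. By [18], no general reduction can lose only $o(\log n)$.

We prove Theorem 1 in Section 2. We run the solver on a sample and obtain a set $S$ of applicants who have already been rejected. We then use $S$ to learn a *filter* that picks out promising later applicants. In each round we try to assemble a feasible team from filtered applicants. If the team has low value, then with good probability we find one of two things:

- a test that almost all of $S$ passes but a constant fraction of the filter's weight fails; or
- a small number of low-value sets that cover a constant fraction of $S$.

A potential function limits the first outcome, and subadditivity limits the second. Hence many rounds produce a valuable team, and we hire in a random round.

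The tests come from a single exchange procedure, used in two directions. To examine feasibility, we replace members of $S$ by new applicants while staying feasible. To examine value, we replace the new team by members of $S$ while staying *below* a value threshold. The second use is what handles subadditive functions, since it needs no information about marginal values and no additive representation. Each test is described by only $O(|S|/\log^2n)$ elements, so the filter cannot overfit the sample.

Several ingredients have precedents. Gradually replacing a sample solution by real hires, with a union bound over the hires, is due to Rubinstein [14]. Our capped multiplicative weights follow hard-core set constructions and smooth boosting [11, 17], and our counting of tests is a sample compression argument [13]. The alternation between succeeding and learning is in the spirit of the random-order set cover algorithm of Gupta, Kehne, and Levin [9].

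Applying Theorem 1 to the solvers of [4] removes the $\sqrt n$ barrier when demand queries are available.

**Theorem 2.** *For nonnegative monotone subadditive objectives, there are secretary algorithms that make polynomially many demand and value queries and have ratio $O(\log^2 n\log(k+1))$ when at most $k$ applicants may be hired, and ratio $O(l\log^3 n)$ under $l$ knapsack constraints.*

We prove Theorem 2 in Section 3. Our analysis holds for every fixed order within a round, so it also applies in the prophet setting.

**Theorem 3.** *Suppose that $n$ independent random items arrive in a fixed known order, and that the algorithm is given one independent sample of each item. For a nonnegative monotone subadditive objective and a downward-closed constraint, an $\alpha$-approximate solver yields an online algorithm with expected value at least $\mathbf E[\mathrm{OPT}]/O(\alpha\log^2n\log(r+1))$. It obeys the resource bounds of Theorem 1.*

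We prove Theorem 3 in Section 4. Section 5 gives two simple hardness results, and Section 6 lists what remains open. Proofs not given in the text are in the appendix.

## 2 The subadditive secretary problem

### 2.1 Algorithms

Logarithms are binary. We write $X+u$ for $X\cup\{u\}$, and $g(X)$ for $\sum_{u\in X}g(u)$ when $g$ is a function on $U$. Assume that some singleton is feasible, since otherwise there is nothing to do. Let $v$ be the largest value of a feasible singleton. Every feasible set has value at most $nv$. We also assume $n\ge4$, since for smaller $n$ the single-hire rule below is constant-competitive.

**Parameters.** We make no attempt to optimize constants. Let
$$\varepsilon:=2^{-1028},\qquad h:=4/\varepsilon,\qquad L:=\lceil(\log n+1)/\varepsilon\rceil,\qquad J:=\lceil (4/\varepsilon)\ln n\rceil+1,$$
$$R:=2(J+1)(L+1),\qquad m:=\lceil C\log^2 n\rceil .$$
Here $C$ is a sufficiently large absolute constant. Since $R=O(\log^2n)$ does not depend on $C$, we may assume $m\ge\max\{2R,h\}$.

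**Order and classes.** We describe the algorithm for a ground set with a fixed linear order $\prec$. Each element independently receives a *class*: class $0$ with probability $1/2$, each of the classes $1,\dots,R$ with probability $1/(4R)$, and class $R+1$ with probability $1/4$. Let $A$ be the set of elements of class $0$, and let $V_t$ be the set of elements of class at least $t$. The elements arrive class by class, in increasing order within each class. The algorithm can compare any two elements that it has seen.

Random arrivals can be put in this form. Draw independent classes $c_1,\dots,c_n$, sort the pairs $(c_i,i)$ lexicographically, and give the $j$-th pair to the $j$-th arrival. Order the elements by their second coordinates. The bijection between elements and second coordinates is uniform and independent of $(c_1,\dots,c_n)$. Hence, conditioned on $\prec$, the classes have the required distribution. From now on $\prec$ is fixed.

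**Sweeps.** For $Z,M\subseteq U$ and $u\in U$, define
$$K_{Z,M}(u):=\{z\in Z: z\succ u\}\cup\{w\in M: w\prec u\}.$$
Let $\mathcal D$ be a downward-closed family, let $Z\in\mathcal D$, and let $W$ be disjoint from $Z$. The procedure $\mathrm{Sweep}(\mathcal D,Z,W)$ starts with $M=\emptyset$ and examines the elements $w\in W$ in increasing order. It adds $w$ to $M$ exactly when $K_{Z,M}(w)+w\in\mathcal D$, and it returns $M$. Informally, each member of $Z$ holds a place until the sweep passes it, and each member of $W$ enters if there is room.

**Tests and filters.** A *test* is a set of one of the two forms
$$\{u\in U: K_{Z,M}(u)+u\notin\mathcal F\}\qquad\text{or}\qquad\{u\in U: f(K_{Z,M}(u)+u)<\theta'\},$$
where $Z,M\subseteq U$ and $\theta'\in\mathbb R$. Its members are said to *fail* it, and its *length* is $|Z|+|M|$. Once $Z$, $M$, and $u$ have arrived, one query decides whether $u$ fails.

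The algorithm maintains a feasible set $S\subseteq A$ and a *filter* $q:U\to(0,1]$. Throughout, we write
$$s:=|S|,\qquad b:=s/m.$$
The filter starts as the constant $1/n$ and changes by two operations. A *halving* divides $q$ by two on the members of a test. A *doubling* replaces $q$ by $\min\{1,2q\}$ everywhere. We store the list of operations, so $q(u)$ can be evaluated when $u$ arrives. To *normalize* $q$ is to apply doublings for as long as $q(A)<s/4$.

A test $\Phi$ is *useful* if

- **(U1)** its length is at most $3hb$;
- **(U2)** $|\Phi\cap S|\le\varepsilon s$; and
- **(U3)** $q(\Phi\cap A)\ge4\varepsilon s$.

The algorithm can check all three conditions.

---

**Algorithm 1** Subadditive Secretary Algorithm

**Input:** Value and feasibility oracles, a solver, and the stream of applicants.
**Output:** A feasible set of hired applicants.

1. Choose $\tau$ uniformly from $\{1,\dots,R\}$.
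2. Reject all of $A$, and run the solver on $A$ to obtain $S_0$.
3. Let $\sigma:=Cm\log(|S_0|+2)$ and $\theta:=f(S_0)/(2\sigma)$. Call a set *light* if its value is less than $\theta$, and let $\mathcal L$ be the family of light sets.
4. Let $S\leftarrow S_0$ and *reset*: if $|S|<\sigma$, halt; otherwise let $q\leftarrow1/n$ and normalize.
5. For $t=1,\dots,\tau-1$, run Algorithm 2 on class $t$ without hiring anyone.
6. Run steps 1–3 of Algorithm 2 on class $\tau$, hiring each element when the sweep adds it to $T$.

---

**Algorithm 2** Round $t$

1. Put each $x\in S$ into $P$ independently with probability $h/m$.
2. Put each $u$ of class $t$ into $Y$ independently with probability $(2R-t+1)\,q(u)/m$.
3. Let $T\leftarrow\mathrm{Sweep}(\mathcal F,P,Y)$.
4. If $f(T)\ge\theta$, end the round and call it a *success*.
5. Put each element of $S$ independently into a uniformly random one of the groups $G_1,\dots,G_m$. Let $X_j\leftarrow\mathrm{Sweep}(\mathcal L,T,G_j)$ for $1\le j\le m$.
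6. Form the tests
$$\Phi_0:=\{u:K_{P,T}(u)+u\notin\mathcal F\},\qquad \Phi_j:=\{u:K_{T,X_j}(u)+u\in\mathcal L\}\quad(1\le j\le m).$$
7. If one of $\Phi_0,\dots,\Phi_m$ is useful, halve $q$ on the first such test and normalize. Call the round a *refinement*.
8. Otherwise, if $|X_j|\ge\varepsilon b/4$ for every $j$, delete $X_1\cup\dots\cup X_m$ from $S$ and reset. Call the round a *peeling*.
9. Otherwise, call the round *idle*.

---

Both uses of the sweep are legitimate. In step 3, the set $P\subseteq S_0$ is feasible. In step 5, the set $T$ is light, and $\mathcal L$ is downward closed because $f$ is monotone. In each case one of the two sets lies in $A$ and the other in class $t$, so they are disjoint. Steps 1–3 can be performed online, since class $t$ arrives in increasing order.

Each round evaluates $m+1$ tests on $A$, and its sweeps take at most $n$ queries in total. Lemma 6 below shows that evaluating the filter on a new element takes at most $L$ queries. The total number of queries is therefore $O(nmR)=O(n\log^4n)$.

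We also use the familiar *single-hire rule*. Rank the feasible singletons by value, breaking ties by $\prec$. Reject $A$, and hire the first later feasible singleton that outranks all those in $A$. With probability at least $1/4$, the best one lies outside $A$ and the second best, if there is one, lies in $A$. The rule thus earns at least $v/4$ in expectation, whatever the order of the later arrivals.

Our final algorithm runs Algorithm 1 with probability $1/3$ and the single-hire rule with probability $2/3$.

### 2.2 Analysis

We analyze the *full run*, in which Algorithm 2 is executed for all of $t=1,\dots,R$ unless a reset halts it. Algorithm 1 hires the set $T$ of round $\tau$ of this run, and hires nobody if the run has halted by then. The index $\tau$ is independent of the full run.

#### 2.2.1 Refinements and peelings are few

The statements in this part hold for every outcome of the random choices.

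**Lemma 4.** *Let $M=\mathrm{Sweep}(\mathcal D,Z,W)$ and $N:=\{u\in U:K_{Z,M}(u)+u\in\mathcal D\}$. Then $M\in\mathcal D$, $Z\subseteq N$, and $W\cap N=M$.*

*Proof.* Go through $U$ in increasing order, maintaining a set that starts as $Z$. Delete each member of $Z$ when it is reached, and insert each member of $M$ when it is reached. The set stays in $\mathcal D$, by downward closure for deletions and by the rule of the sweep for insertions. It ends as $M$. Just before $z\in Z$ is deleted, it equals $K_{Z,M}(z)+z$, so $z\in N$. Finally, $K_{Z,M}(w)$ involves only the members of $M$ that precede $w$. So $W\cap N=M$ restates the rule of the sweep. ∎

In particular, the hired set is feasible. Next we show that the filter cannot be improved many times while $S$ stays the same.

**Lemma 5.** *After each normalization, $s/4\le q(A)\le s/2$.*

*Proof.* Initially $q(A)\le1\le s/2$. Halvings do not increase $q(A)$, and a doubling is applied only when $q(A)<s/4$. Normalization terminates because $|A|\ge s$. ∎

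**Lemma 6.** *From one reset to the next, at most $L$ operations are applied to the filter.*

*Proof.* Consider the nonnegative potential
$$D:=\sum_{x\in S}\log\frac1{q(x)}+q(A),$$
which starts at no more than $s\log n+1$.

A halving on a useful test raises the first term by at most $\varepsilon s$, by (U2). It lowers the second term by at least $2\varepsilon s$, by (U3).

Before a doubling we have $q(S)\le q(A)<s/4$, so at least $s/2$ members of $S$ have $q(x)\le1/2$. The doubling therefore lowers the first term by at least $s/2$, and it raises the second by at most $s/4$.

Each operation thus lowers $D$ by at least $\varepsilon s$. ∎

The following lemma is where subadditivity does its main work.

**Lemma 7.** *At most $R/2$ rounds are refinements or peelings. If $\theta>v$, then no reset halts the run.*

*Proof.* The sets $X_j$ of a round are disjoint, so a peeling deletes at least $m\cdot\varepsilon b/4=\varepsilon s/4$ elements. The number of peelings is therefore zero if $S_0=\emptyset$, and at most $(4/\varepsilon)\ln|S_0|+1\le J$ otherwise. By Lemma 6 there are at most $(J+1)L$ refinements. This proves the first claim.

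Each peeling deletes $m$ sets, and they are light by Lemma 4. For large $C$, at most $\sigma$ light sets are deleted in total. Suppose the run halts. Then $S_0$ is the union of at most $\sigma$ light sets and fewer than $\sigma$ feasible singletons. Hence
$$2\sigma\theta=f(S_0)\le\sigma\theta+\sigma v,$$
which gives $\theta\le v$. ∎

#### 2.2.2 The filter does not overfit

The set $S$ may depend on the sample in an arbitrary way. We control this dependence by counting all the filters that could arise.

For an integer $s$ with $m\le s\le n$, call a test *$s$-short* if it has length at most $3hs/m$. Let $\mathcal G_s$ be the family of functions $q\cdot\mathbf 1_\Phi$ such that

- $q$ is obtained from the constant $1/n$ by at most $L$ operations, each a doubling or a halving on an $s$-short test; and
- $\Phi$ is either $U$ or an $s$-short test.

This family depends on the instance and on $\prec$, but not on the classes. We call round $t$ *balanced* if, for every such $s$ and every $g\in\mathcal G_s$ with $g(U)\ge16\varepsilon s$,
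$$g(A)\ge g(U)/4\qquad\text{and}\qquad g(V_t)\ge g(U)/8. \tag{1}$$
Whether round $t$ is balanced is determined by $A$ and $V_t$.

**Lemma 8.** *With probability at least $1-n^{-2}$, all rounds are balanced.*

*Proof.* There are at most $(2n+1)^{3hs/m}$ pairs $(Z,M)$ with $|Z|+|M|\le 3hs/m$. Each pair gives one test of the first form. Its tests of the second form are nested as $\theta'$ varies, so there are at most $n+1$ of them. Since $s\ge m$, there are at most $(2n+1)^{4hs/m}$ distinct $s$-short tests. Therefore
$$|\mathcal G_s|\le\big((2n+1)^{4hs/m}+2\big)^{L+1}\le(2n+1)^{5h(L+1)s/m}\le e^{\varepsilon s/4}.$$
The last inequality holds for large $C$, because $(L+1)\ln(2n+1)=O(\log^2n)$.

Fix $g\in\mathcal G_s$ with $g(U)\ge16\varepsilon s$. Each of $g(A)$ and $g(V_{R+1})$ is a sum of independent variables in $[0,1]$, and their means are $g(U)/2$ and $g(U)/4$. By the Chernoff bound, the probability that either falls below half its mean is at most $2e^{-g(U)/32}\le2e^{-\varepsilon s/2}$. Moreover, $V_{R+1}\subseteq V_t$ for every $t$. A union bound over $g$ and $s$ gives failure probability at most $2ne^{-\varepsilon m/4}\le n^{-2}$. ∎

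#### 2.2.3 Idle rounds are rare

Suppose that a random set $W$ contains each element $u$ independently with probability $p(u)$, and that these choices are revealed in a fixed order. A random set $\Phi$ is *predictable* for $W$ if the event $u\in\Phi$ is determined by the choices revealed before that of $u$. We use the following standard martingale inequality, with the convention $0^0=1$.

**Lemma 9.** *If $\Phi$ is predictable for $W$, then $\mathbf E\big[\lambda^{|W\cap\Phi|}\,e^{(1-\lambda)p(\Phi)}\big]\le1$ for every $\lambda\ge0$.*

The next lemma is the heart of the proof. The *history* before round $t$ consists of the members of classes $0,\dots,t-1$ and all random choices made by the solver and by earlier rounds. It determines $A$, $V_t$, $S$, $q$, and $\theta$.

**Lemma 10.** *Condition on any history in which the run has not halted and round $t$ is balanced. Then round $t$ is idle with probability at most $1/4$.*

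*Proof.* Each $u\in V_t$ has class $t$ with conditional probability $1/(2R-t+1)$, independently of the others. So $Y$ contains each $u\in V_t$ independently with probability $q(u)/m$. The set $Y$, the set $P$, and the partition $(G_1,\dots,G_m)$ are mutually independent. We regard the partition as drawn even if the round is a success.

By Lemma 6 we have $q\in\mathcal G_s$, and by Lemma 5 we have $q(U)\ge s/4\ge16\varepsilon s$. Thus (1) and Lemma 5 give
$$s/32\le q(V_t)\le q(U)\le 2s,$$
and so $b/32\le\mathbf E|Y|\le2b$. Let $\mathcal E$ be the event that
$$b/64\le|Y|\le4b,\qquad |P|\le2hb,\qquad |G_j|\le2b\ \text{ for all } j.$$
By Chernoff bounds, $\mathcal E$ fails with probability at most $(m+3)e^{-b/256}$.

On $\mathcal E$, every test of the round satisfies (U1). If such a test $\Phi$ has $q(\Phi)\ge16\varepsilon s$, then it also satisfies (U3), by (1) applied to $q\cdot\mathbf 1_\Phi$.

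Apply Lemma 9 with $\lambda=1/(16\varepsilon)=2^{1024}$, together with Markov's inequality. For any $\Phi$ that is predictable for $Y$, in increasing or in decreasing order, we get
$$\Pr\big[\,|Y\cap\Phi|\ge b/128\ \text{ and }\ q(\Phi)<16\varepsilon s\,\big]\le\lambda^{-b/128}e^{16\varepsilon\lambda b}=2^{-8b}e^{b}. \tag{2}$$

We now bound the probability that each of four kinds of bad events occurs together with $\mathcal E$.

*(a) The feasibility test fails too much of $S$: $|\Phi_0\cap S|>\varepsilon s$.*

Condition on $Y$, with $|Y|\le4b$. For a fixed $M\subseteq Y$, let
$$\Phi^M:=\{u:K_{P,M}(u)+u\notin\mathcal F\}.$$
Whether $u\in\Phi^M$ depends only on the members of $P$ above $u$. So $\Phi^M$ is predictable for $P$ in decreasing order. Lemma 9 with $\lambda=0$ gives
$$\Pr\big[P\cap\Phi^M=\emptyset\ \text{ and }\ |\Phi^M\cap S|>\varepsilon s\big]\le e^{-\varepsilon hb}=e^{-4b}.$$
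We have $\Phi_0=\Phi^T$, and $P\cap\Phi_0=\emptyset$ by Lemma 4. A union bound over $M$ gives probability at most $2^{4b}e^{-4b}\le e^{-b}$.

*(b) Many members of $Y$ are refused, but the feasibility test has little weight: $|Y\setminus T|\ge b/128$ and $q(\Phi_0)<16\varepsilon s$.*

Condition on $P$. The part of $T$ below $u$ is determined by the part of $Y$ below $u$. So $\Phi_0$ is predictable for $Y$ in increasing order. Lemma 4 gives $Y\cap\Phi_0=Y\setminus T$. By (2), the probability is at most $2^{-8b}e^b\le e^{-b}$.

*(c) For a given $j\ge1$: $T$ is light, $|T|\ge b/128$, and $q(\Phi_j)<16\varepsilon s$.*

Condition on $G_j$, with $|G_j|\le2b$. Fix $I\subseteq\{1,\dots,\lfloor4b\rfloor\}$ and $M\subseteq G_j$. Number the members of $Y$ in decreasing order, and let $Y_I$ consist of those whose number is in $I$. Let
$$\Phi^{I,M}:=\{u:K_{Y_I,M}(u)+u\in\mathcal L\}.$$
The part of $Y_I$ above $u$ is determined by the part of $Y$ above $u$. So $\Phi^{I,M}$ is predictable for $Y$ in decreasing order.

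If $\mathcal E$ and (c) both occur, then some pair $(I,M)$ has $Y_I=T$ and $M=X_j$. For this pair $\Phi^{I,M}=\Phi_j$, and Lemma 4 gives $T\subseteq Y\cap\Phi_j$. So the event in (2) occurs for $\Phi^{I,M}$. There are at most $2^{6b}$ pairs, and hence the probability is at most $2^{6b}2^{-8b}e^b\le e^{-b/3}$.

*(d) For a given $j\ge1$: $T$ is light, $|\Phi_j\cap S|>\varepsilon s$, and $|X_j|<\varepsilon b/4$.*

Condition on $Y$ and $P$, which fix $T$. The group $G_j$ contains each member of $S$ independently with probability $1/m$. The test $\Phi_j$ is predictable for $G_j$ in increasing order, and $G_j\cap\Phi_j=X_j$ by Lemma 4. Lemma 9 with $\lambda=1/2$ bounds the probability by $2^{\varepsilon b/4}e^{-\varepsilon b/2}\le e^{-\varepsilon b/4}$.

Since the run has not halted, $s\ge\sigma$. This gives $m\le|S_0|$ and $b\ge C\log(|S_0|+2)$. The probability that $\mathcal E$ fails or some bad event occurs is therefore at most
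$$(3m+5)e^{-\varepsilon b/4}\le 8|S_0|\,(|S_0|+2)^{-\varepsilon C/4}\le 1/4$$
for large $C$.

Suppose finally that $\mathcal E$ holds, no bad event occurs, and the round is not a success. Then $T$ is light. Since $|Y|\ge b/64$, one of the following two cases applies.

- If $|Y\setminus T|\ge b/128$, then $\Phi_0$ is useful, because neither (a) nor (b) occurs.
- If $|T|\ge b/128$, then all of $\Phi_1,\dots,\Phi_m$ satisfy (U1) and (U3), because (c) does not occur. If one of them also satisfies (U2), it is useful. Otherwise every $|X_j|$ is at least $\varepsilon b/4$, because (d) does not occur.

In both cases the round is a refinement or a peeling. ∎

*Proof of Theorem 1.* Let $\theta^+$ equal $\theta$ if $\theta>v$, and $0$ otherwise. It is determined before the first round, and $\theta-v\le\theta^+\le nv$. By Lemmas 8 and 10, for each $t$,
$$\mathbf E\big[\theta^+\cdot\mathbf 1[\text{round } t\text{ is idle}]\big]\le\tfrac14\mathbf E[\theta^+]+\frac{nv}{n^2}.$$
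When $\theta^+>0$, Lemma 7 shows that all $R$ rounds take place and that at least half of them are successes or idle. A success has $f(T)\ge\theta^+$. Since $\tau$ is uniform and independent of the full run, Algorithm 1 earns in expectation at least
$$\tfrac12\mathbf E[\theta^+]-\tfrac14\mathbf E[\theta^+]-\frac vn\ \ge\ \tfrac14\mathbf E[\theta]-\frac v2 .$$
The final algorithm therefore earns at least
$$\frac13\Big(\frac{\mathbf E[\theta]}4-\frac v2\Big)+\frac23\cdot\frac v4=\frac{\mathbf E[\theta]}{12}.$$

Let $O$ be an optimal set. The sets $O\cap A$ and $O\setminus A$ have the same distribution, and their values sum to at least $f(O)$. Hence $\mathbf E[f(O\cap A)]\ge\mathrm{OPT}/2$, and so $\mathbf E[f(S_0)]\ge\mathrm{OPT}/(2\alpha)$. As $|S_0|\le r$, the expected value of the hired set is at least
$$\frac{\mathrm{OPT}}{48\,\alpha\,C\,m\log(r+2)}. \tag{3}$$
This holds for every order $\prec$, and $m=O(\log^2n)$. The resource bounds were verified in Section 2.1. ∎

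## 3 Cardinality and knapsack constraints

In this section we prove Theorem 2. We use two results of Badanidiyuru, Dobzinski, and Oren [4, Section 5]. For a nonnegative subadditive function, polynomially many demand and value queries give a $2$-approximation under a cardinality constraint. They also give a $(2+\eta)$-approximation under one knapsack constraint, for every constant $\eta>0$.

When these algorithms are run on the sample $A$, they query only elements that have arrived. The first part of Theorem 2 thus follows from Theorem 1 with $\alpha=2$ and $r\le k$.

For $l$ knapsacks, scale every capacity to one, and let $w_i(u)\ge 0$ be the weight of $u$ in knapsack $i$. The weights of $u$ are revealed when it arrives. As in [5], define a single weight $w(u):=\max_i w_i(u)$. Every set with $w(X)\le1$ is feasible.

Let $O$ be an optimal feasible subset of $A$. Then $w(O)\le l$, and each member of $O$ has weight at most one. Pack $O$ into bins of $w$-capacity one by first fit. All but at most one of the bins are more than half full, so at most $2l$ bins are used. By subadditivity, one bin has value at least $f(O)/(2l)$.

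A $3$-approximation for the single knapsack $w$ is therefore a $6l$-approximate solver for the original constraints. Theorem 1 completes the proof. ∎

## 4 The subadditive prophet problem

We now prove Theorem 3, in the combinatorial model of [15]. There are disjoint sets $\Omega_1,\dots,\Omega_n$ of possible items, and $f$ and $\mathcal F$ are defined on their union. On day $i$ an item $a_i\in\Omega_i$ arrives, drawn independently from an unknown distribution $\mu_i$. The benchmark $\mathrm{OPT}$ is the largest value of a feasible subset of $\{a_1,\dots,a_n\}$. Before the first day, the algorithm receives an independent sample $a_i'\sim\mu_i$ for each $i$, labeled by $i$. The solver must accept any set containing at most one item from each $\Omega_i$.

We combine samples and real items in the manner of Azar, Kleinberg, and Weinberg [2]. First draw a class for every index $i$, the index $\tau$, and the coin that chooses between Algorithm 1 and the single-hire rule. If Algorithm 1 is chosen, call $i$ *early* when its class is less than $\tau$. If the single-hire rule is chosen, call $i$ early when its class is $0$.

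Let $u_i:=a_i'$ if $i$ is early, and $u_i:=a_i$ otherwise. Run the algorithm of Section 2 on $U:=\{u_1,\dots,u_n\}$, ordered by index, and reject every real item that it does not hire. All early elements are available before the first day. The elements that may be hired are real, and they arrive in increasing order. So this is a valid online algorithm.

Conditioned on the classes, on $\tau$, and on the coin, the vector $(u_1,\dots,u_n)$ has distribution $\mu_1\times\dots\times\mu_n$. It is therefore independent of those choices. Conditioning on this vector puts us in the setting of Section 2, so (3) holds with the optimum of $U$ in place of $\mathrm{OPT}$. That optimum has the same distribution as $\mathrm{OPT}$, and taking expectations proves the theorem. ∎

Neither the ratio nor the number of queries made by the reduction depends on the sizes of the sets $\Omega_i$.

## 5 Hardness results

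The ratio in Theorem 2 cannot be made constant. This follows from a simple adaptation of the disjoint-groups example of Babaioff, Immorlica, and Kleinberg [3].

**Proposition 11.** *For infinitely many $n$, every secretary algorithm for monotone subadditive objectives under a cardinality constraint has worst-case ratio $\Omega(\log n/(\log\log n)^2)$. This holds even with unlimited computation and unlimited queries on arrived elements.*

The second result explains why we did not pass through additive objectives. The reduction of [15] replaces $\mathcal F$ by
$$\mathcal F_\lambda:=\{X\in\mathcal F: f(X')\ge\lambda|X'|\text{ for all }X'\subseteq X\}$$
and maximizes cardinality over this family.

**Proposition 12.** *For monotone subadditive $f$, deciding membership in $\mathcal F_\lambda$ with error probability at most $1/3$ requires $2^{\Omega(n)}$ value and demand queries in the worst case, even when $\mathcal F=2^U$.*

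## 6 Conclusions and further questions

For monotone subadditive objectives, random arrival and irrevocable decisions cost an efficient algorithm only a polylogarithmic factor over offline approximation. A polynomial lower bound for such a secretary problem can therefore hold only if the offline problem has one too.

Three questions remain.

1. The loss of the best general reduction lies between $\Omega(\log n)$ and $O(\log^3n)$. Even with an exact solver, our ratio is a logarithmic factor above what [7, 16] give with unlimited computation.
2. We need monotonicity to make the light sets downward closed. We do not know whether Theorem 1 holds for all non-monotone subadditive functions.
3. Theorem 3 uses the arrival order when it processes the samples. We do not know an equally general reduction for an unknown order.

## A Omitted proofs

*Proof of Lemma 9.* The random variable is a product with one factor for each element $u$. The factor is $1$ if $u\notin\Phi$, and it is $\lambda^{\mathbf 1[u\in W]}e^{(1-\lambda)p(u)}$ otherwise. Given the earlier choices, we know which case applies. In the second case the conditional expectation of the factor is
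$$\big(1+(\lambda-1)p(u)\big)\,e^{(1-\lambda)p(u)}\le1.$$
The partial products thus form a nonnegative supermartingale that starts at $1$. ∎

*Proof of Proposition 11.* Let $k\ge2$ be the cardinality bound, and split $n=k^{k+1}$ elements into $k^k$ groups of size $k$. Make each element *active* independently with probability $1/k$. Let $f(X)$ be the largest number of active elements of $X$ in a single group. This function is monotone and subadditive. Some group is entirely active with probability at least $1-1/e$, so $\mathbf E[\mathrm{OPT}]\ge(1-1/e)k$.

An algorithm hires from at most $k$ groups. Let $W_j$ count the active elements of the $j$-th such group that arrive after the first hire from it, with $W_j=0$ if there is no such group. Queries reveal nothing about the activity of future elements, so $\mathbf E[2^{W_j}]\le(1+1/k)^k\le e$. By Jensen's inequality,
$$\mathbf E[f(T)]\le1+\mathbf E\big[\max_jW_j\big]\le1+\log(ek).$$
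Some instance therefore forces ratio $\Omega(k/\log k)$, and $k=\Theta(\log n/\log\log n)$. ∎

*Proof of Proposition 12.* Let $n$ be even and let $\lambda:=1+1/n$. Define $f_0(\emptyset):=0$ and $f_0(X):=|X|+1$ for $X\ne\emptyset$. For a set $H$ of size $n/2$, let $f_H$ agree with $f_0$ except that $f_H(H):=|H|$.

All these functions are monotone. They are also subadditive, since the values of two distinct nonempty sets $X$ and $Y$ sum to at least $|X|+|Y|+1$. The set $U$ belongs to $\mathcal F_\lambda$ under $f_0$, but not under any $f_H$.

Let the demand oracle break ties by a fixed order on sets. A value query has the same answer under $f_H$ as under $f_0$ unless it asks for $H$. A demand query has the same answer unless its answer under $f_0$ is $H$. For uniformly random $H$, an algorithm making $Q$ queries therefore distinguishes $f_H$ from $f_0$ with advantage at most $Q/\binom n{n/2}$. ∎
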